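# SNR Limits for Margin Classifiers Trained under Unknown, Sample-Dependent Gaussian Feature Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised modulation classifiers end with a small classifier trained on noisy encoder features. Akram, Chen, and Vikalo model this stage by binary-labeled features of radius $\rho$ and margin $\mu$, corrupted by Gaussian noise whose covariance is only known to be at most $\sigma^2I$. Their bound keeps $N$ samples separable when $\mu^2/\sigma^2\ge2\log N$. We determine how far this SNR requirement can be lowered when learning from i.i.d. samples. Let the test noise have covariance at most $\tau^2I$, possibly different from the training covariance. For fixed dimension $d$ and fixed $\rho/\mu\ge4$, the minimax error is
$$\frac1N+\exp\Big(-\frac{\mu^2}{2(\tau^2+\sigma^2/4)}\Big),$$
up to factors polynomial in the exponent and in $\log N$. Learners that output a hyperplane attain this expression with $1/4$ replaced by $d^2/(d+1)^2$, which is optimal for odd $d$ as $\rho/\mu\to\infty$. On clean test features, the requirement can therefore be lowered by exactly a factor of four (6 dB) in fixed dimension. For linear classifiers, the possible gain vanishes as $d$ and $\rho/\mu$ grow. An ensemble of hyperplanes gains 3 dB in every dimension, with error $\tilde O(d/N)$. The results are statistical, and our learners take time exponential in $d$.

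## I. Introduction

A wireless receiver is rarely deployed under the channel conditions in which its training data were collected. In automatic modulation classification (AMC), the SNR changes from one I/Q sequence to the next, and a nonlinear encoder makes the feature noise depend on the signal itself. A downstream classifier must therefore be learned from features whose noise covariance is unknown and varies across samples.

Akram, Chen, and Vikalo [1] study this stage in their federated self-supervised framework, FedSSL-AMC. They assume that the clean features have norm at most $\rho$ and margin $\mu$, and that each Gaussian noise vector has covariance at most $\sigma^2I$, where $\sigma^2=\rho/\gamma_{\rm enc}$. Their Theorem 5 rests on the fact that the clean hyperplane separates all $N$ noisy samples with probability at least $[1-Q(\mu/\sigma)]^N$, where $Q$ is the Gaussian tail function. To leading order, this bound tends to one once
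$$\mu^2/\sigma^2\ge2\log N.\tag{1}$$
Standard VC theory then gives a hard-margin SVM an error of $\tilde O(d/N)$ on clean features, with high probability. It is natural to ask whether a better learner can reach this error at lower SNR.

When the noise law is known, its effect can be removed by deconvolution [2], [3] or incorporated into robust margin constraints [4]. When it is unknown, learning can be impossible, as shown for Boolean attribute noise [5] and for online learning from a single noisy copy of each sample [6]. Noise uncertainty likewise creates SNR walls in signal detection [7]. A separate line of work shows that learners can benefit from leaving the hypothesis class [8], and relates this benefit to Helly numbers [9].

These results do not give the achievable error when only a margin and a covariance bound are available. We find that training noise acts as additional test noise, with a weight that depends on the form of the classifier. Our contributions are:

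- **Unrestricted classifiers**: In fixed dimension, with $\rho\ge4\mu$, the effective noise variance in the minimax error exponent is exactly $\tau^2+\sigma^2/4$.

- **Linear classifiers**: A single hyperplane can achieve $\tau^2+\sigma^2d^2/(d+1)^2$. This is optimal for odd $d$ in the limit of large $\rho/\mu$, even with unlimited data. Linear classifiers are thus suboptimal although the true decision rule is linear.

- **High-dimensional features**: An ensemble achieves $\tau^2+\sigma^2/2$ with an error floor independent of $d$ and a sampling error of $\tilde O(d/N)$.

We are not aware of earlier matching error exponents for this model. Three classical ideas enter the proofs. The lower bounds stop a Brownian motion, as in Skorokhod embedding. The linear learner adapts the Helly-type proof of the Minkowski–Radon centering theorem [10]. The ensemble uses multiplicative weights [11] with redistribution of weight [12].

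Section II describes the model and the learners, and Section III states the bounds. Section IV converts them into SNR thresholds, and Section V concludes. The remaining proofs are in the appendix.

## II. Downstream Learning from Noisy Features

### A. Feature-noise model

Fix $d\ge1$, $0<\mu\le\rho$, $\sigma>0$, and $\tau\ge0$, all known to the learner. An *instance* is a joint law of a clean feature $x\in\mathbb R^d$, a label $y\in\{\pm1\}$, and two covariance matrices $\Sigma,\Sigma'$. It satisfies the following assumptions almost surely.

**Assumption 1.** $\|x\|\le\rho$ and $y(w^Tx+b)\ge\mu$ for some fixed unit vector $w$ and bias $b$.

**Assumption 2.** $\Sigma\preceq\sigma^2I$ and $\Sigma'\preceq\tau^2I$.

The learner receives $N$ i.i.d. copies $(\tilde x_q,y_q)$ of $(x+n,y)$, where $n\sim\mathcal N(0,\Sigma)$ conditionally on $(x,y,\Sigma,\Sigma')$. It does not observe the covariances. It outputs a classifier $h$, whose risk is $\Pr(h(x+n')\ne y)$ for a fresh draw with $n'\sim\mathcal N(0,\Sigma')$. This probability includes the randomness of training.

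Let $R_N$ be the smallest worst-case risk over all learners. Let $R_N^{\rm lin}$ be the same quantity for learners that output $h(u)=\operatorname{sign}(\hat w^Tu+\hat b)$, with $\operatorname{sign}(0)=+1$. This class includes every linear SVM. Our bounds are expressed through the exponent
$$\Lambda(\theta)=\frac{\mu^2}{2(\tau^2+\theta^2\sigma^2)}.$$

The case $\tau=0$ describes training on noisy features and testing on clean ones. The case $\tau=\sigma$ imposes the covariance bound of [1] at both stages, while allowing the covariance to change between them. If one instead requires $\Sigma'=\Sigma$, empirical risk minimization has limiting error at most $Q(\mu/\sigma)$, and the two-point distribution at $\pm\mu$ shows that this cannot be improved.

### B. Learning from a grid of hyperplanes

For $a>0$, take a $1/(2a\rho)$-net of the unit ball and a $1/(2a)$-net of $[-2\rho,2\rho]$. Let $\mathcal H_a$ consist of the functions $v(u)=w_v^Tu+b_v$ with coefficients in these nets. Then $\|w_v\|\le1$, and the usual volume bound allows
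$$|\mathcal H_a|\le(1+4a\rho)^{d+1}.$$
Clipping $b$ to $[-2\rho,2\rho]$ preserves Assumption 1. Each instance therefore has a $v^*\in\mathcal H_a$ with
$$y\,v^*(x)\ge\mu-1/a\quad\text{almost surely}.\tag{2}$$

The first learner retains the grid hyperplanes that could have produced the data, and then combines them.

**Algorithm 1 (screening).** Use $\theta=1/2$ for the nonlinear version and $\theta=d/(d+1)$ for the linear version.

1. Set
$$\beta=\frac{\mu}{\tau^2+\theta^2\sigma^2},\qquad \mu_0=\mu-\frac1\beta,\qquad M=(1+4\beta\rho)^{d+1},$$
$$\alpha=e^{1-\Lambda(\theta)}+\frac{3\log(MN)}N,\qquad \varphi(t)=\min\big\{1,\ e^{\beta^2\tau^2/2-\beta[(1-\theta)\mu_0+\theta t]}\big\}.$$
2. Let $V$ be the set of $v\in\mathcal H_\beta$ such that
$$\frac1N\sum_q\varphi(y_qv(\tilde x_q))\le2\alpha\quad\text{and}\quad\frac1N\sum_qy_qv(\tilde x_q)>0.$$
If $V$ is empty, output the constant $+1$.
3. *Nonlinear version:* output $\operatorname{sign}\big(\max_{v\in V}v(u)+\min_{v\in V}v(u)\big)$.
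4. *Linear version:* output $\operatorname{sign}\hat v(u)$, where $\hat v\in\operatorname{conv}V$ is given by Lemma 2 below.

The second learner maintains a distribution over the grid. It removes weight from hyperplanes with a poor margin on the current sample and passes that weight to those with nearly full margin.

**Algorithm 2 (weight transfer).**

1. Set $\lambda=\mu/(\sigma^2+2\tau^2)$, $\bar\mu=\mu-2/\lambda$, $K=e^{-\lambda\bar\mu+\lambda^2\sigma^2/2}$, and
$$\psi_j(t)=\min\big\{1,\ Ke^{j^2\lambda^2\tau^2/2-\lambda t}\big\},\qquad j=0,1,2.$$
Let $\Pi_1$ be uniform on $\mathcal H_\lambda$.
2. For $q=1,\dots,N$, put
$$t_v=y_qv(\tilde x_q),\qquad T_q=\sum_v\Pi_q(v)\psi_2(t_v),\qquad B_q=\Pi_q\{v:t_v\ge\bar\mu\}.$$
If $B_q=0$, set $\Pi_{q+1}=\Pi_q$. Otherwise set
$$\Pi_{q+1}(v)=\Pi_q(v)\Big[1-\frac{\psi_2(t_v)}2+\mathbf 1\{t_v\ge\bar\mu\}\frac{T_q}{2B_q}\Big].$$
3. Draw $q$ uniformly from $\{1,\dots,N\}$. On input $u$, predict a label $y$ that minimizes
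$$A_y(u)=\sum_v\Pi_q(v)\psi_1(y\,v(u)).$$

The update keeps every weight positive and preserves their sum.

## III. Analysis of the Downstream Classifier

We treat unrestricted classifiers first, then linear classifiers, and finally high-dimensional features.

### A. Results for unrestricted classifiers

The obstruction is that the tail of a noisy cluster can also be explained as a group of nearly noiseless samples.

**Lemma 1.** For every $\delta>0$ there is a random pair $(S,\varsigma)$ with $|S|\le\delta$ and $0\le\varsigma\le\sigma$ such that
$$\Pr(S=-\delta)\ge Q(\delta/\sigma)\quad\text{and}\quad S+\varsigma G\sim\mathcal N(0,\sigma^2),$$
where $G$ is an independent standard Gaussian.

The lemma yields different instances with exactly the same training distribution. The resulting error floor is matched by Algorithm 1.

**Theorem 1.** Let $N\ge4$, $\rho\ge4\mu$, $\Lambda=\Lambda(1/2)$, and $M=(1+8\Lambda\rho/\mu)^{d+1}$. Then
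$$\max\Big\{\frac{e^{-\Lambda}}{8\pi(1+\Lambda)},\ \frac1{8N}\Big\}\le R_N\le25M\Big(e^{-\Lambda}+\frac{\log(MN)}N\Big).$$
The upper bound is attained by the nonlinear version of Algorithm 1.

The value $\theta=1/2$ arises because the classifier averages two extreme scores. One of them is at least as favorable as the score of $v^*$, so only half of any error in the other is passed on.

### B. Results for linear classifiers

A single hyperplane cannot select its two extremes separately at each input. The following lemma provides a weaker substitute. We identify $v$ with $(w_v,b_v)$, so that $y\,v(x)=v^Tz$ for $z=y(x,1)$.

**Lemma 2.** Let $V\subset\mathbb R^{d+1}$ be finite and nonempty, and suppose that some $z_0$ satisfies $v^Tz_0>0$ for all $v\in V$. Define
$$m(z)=\frac1{d+1}\max_{v\in V}v^Tz+\frac d{d+1}\min_{v\in V}v^Tz.$$
There is a $\hat v\in\operatorname{conv}V$ such that $\hat v^Tz\ge m(z)$ whenever $m(z)>0$.

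In Algorithm 1, the hypothesis holds with $z_0=N^{-1}\sum_qy_q(\tilde x_q,1)$.

**Theorem 2.**

(1) Let $N\ge4$, $\Lambda=\Lambda(d/(d+1))$, and $M=(1+8\Lambda\rho/\mu)^{d+1}$. The linear version of Algorithm 1 gives
$$R_N^{\rm lin}\le25M\Big(e^{-\Lambda}+\frac{\log(MN)}N\Big).$$

(2) Let $\rho\ge8\mu$, and let $k$ be an even integer with $2\le k\le d+1$. For every $N$,
$$R_N^{\rm lin}\ge\frac{e^{-\Lambda_k}}{4\pi k^2(1+\Lambda_k)},\qquad\Lambda_k=\frac{\Lambda(1-1/k)}{1-16\mu^2/\rho^2}.$$

For odd $d$, take $k=d+1$. The two exponents then differ only by the factor $1-16\mu^2/\rho^2$. For even $d$, a gap between $\theta=(d-1)/d$ and $\theta=d/(d+1)$ also remains.

### C. Results for high-dimensional features

The factor $M$ is exponential in $d$, so the preceding upper bounds say little for wide encoders. Algorithm 2 avoids this factor.

Fix the current weights $\Pi=\Pi_q$ and a realization of $(x,y,\Sigma,\Sigma')$. Define
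$$T=\mathbb E_{v\sim\Pi}\,\psi_2(y\,v(x)),\qquad U=\mathbb E_{v\sim\Pi}\,\psi_0(-y\,v(x)),\qquad r=\min\{1,T/U\}.$$
The learner cannot observe $r$. Nevertheless, $r$ controls both the test error at $x$ and the progress made from a noisy copy of $x$.

**Lemma 3.** The classifier defined by $\Pi$ errs on $x+n'$ with probability at most $2r$.

**Lemma 4.** Let $v^*\in\mathcal H_\lambda$ satisfy (2). If the $q$th training sample is $(x+n,y)$, then
$$\mathbb E_n\log\frac{\Pi_{q+1}(v^*)}{\Pi_q(v^*)}\ge\frac r{512(1+\lambda\sigma)^2}-e^{3-\lambda\mu}.$$

Since the weight of $v^*$ cannot exceed one, the two lemmas bound the average error.

**Theorem 3.** Let $\Lambda=\Lambda(1/\sqrt2)=\mu^2/(\sigma^2+2\tau^2)$. For all $d$ and $N$, Algorithm 2 gives
$$R_N\le2^{11}(1+\Lambda)\Big(e^{3-\Lambda}+\frac{(d+1)\log(1+4\Lambda\rho/\mu)}N\Big).$$

To compare the three theorems, let $\tau=0$ and $\epsilon=e^{-\mu^2/(2\sigma^2)}$, which is the exponential order of the per-sample bound in [1]. At high SNR, the error floor of linear classifiers has essentially the order $\epsilon$ when $d$ and $\rho/\mu$ are large. The ensemble achieves order $\epsilon^2$ uniformly in $d$. In fixed dimension, the optimal order is $\epsilon^4$.

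## IV. SNR Thresholds

### A. Results

We now ask when the noiseless rate $N^{-1+o(1)}$ is attainable.

**Corollary 1.** Fix $c>0$, $\eta=\tau/\sigma$, and $\rho/\mu\ge4$. Let $\mu^2/\sigma^2=c\log N$ and $N\to\infty$.

1. For fixed $d$,
$$R_N=N^{-\min\{1,\ c/(2\eta^2+1/2)\}+o(1)}.$$
2. For fixed $d$, $R_N^{\rm lin}=N^{-1+o(1)}$ if $c\ge2\eta^2+2d^2/(d+1)^2$. Conversely, under the hypotheses of Theorem 2(2), $R_N^{\rm lin}\ge N^{-1+\Omega(1)}$ if
$$c<(1-16\mu^2/\rho^2)\big(2\eta^2+2(1-1/k)^2\big).$$
3. If $c\ge2\eta^2+1$, then $R_N=O(d\log N\log\log N/N)$ uniformly in $d$.

**Proof.** Here $\Lambda(\theta)=c\log N/(2\eta^2+2\theta^2)$. For fixed $d$, all prefactors in Theorems 1 and 2 are $N^{o(1)}$, and $R_N^{\rm lin}\ge R_N\ge1/(8N)$. Substitution in the three theorems gives the claims. ∎

The table lists the resulting thresholds on $c$. Condition (1) corresponds to $c=2$.

| Classifier | $\tau=0$ | $\tau=\sigma$ | Status |
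|---|---|---|---|
| Unrestricted, fixed $d$ | $1/2$ | $5/2$ | necessary and sufficient |
| Ensemble, error $\tilde O(d/N)$ for all $d$ | $1$ | $3$ | sufficient |
| Linear, limit of large $d$ and $\rho/\mu$ | $2$ | $4$ | necessary and sufficient |

For clean test features, the constant in (1) is thus the best one that holds for linear classifiers over all dimensions and radii. When the test noise may be as strong as the training noise but differently distributed, no learner attains the noiseless rate at $c=2$.

### B. Complexity analysis

**Samples.** In fixed dimension and for fixed $\rho/\mu$, Algorithm 1 reaches its floor with $e^\Lambda\operatorname{poly}(\Lambda)$ samples. By the $1/(8N)$ bound, this is optimal up to the polynomial factor. Algorithm 2 reaches its floor with $\tilde O(de^\Lambda)$ samples.

**Computation.** Both algorithms enumerate a grid whose size is exponential in $d$. The lower bounds hold regardless of computation or communication, and so apply to federated training on the same samples.

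## V. Conclusion

We determined the minimax error exponent, in fixed dimension and for $\rho\ge4\mu$, of binary margin classification under unknown, sample-dependent Gaussian feature noise. On clean test features, nonlinear classifiers improve the SNR condition derived from [1] by 6 dB, and no further. Linear classifiers gain essentially nothing when $d$ and $\rho/\mu$ are large.

Two questions remain open. The best weight on $\sigma^2$ attainable uniformly in $d$ lies in $[1/4,1/2]$, and we have not determined it. We also do not know whether a polynomial-time learner can keep this weight bounded away from one as $d$ grows.

## Appendix Outline

- Part A proves Lemmas 1–4.
- Part B proves the lower bounds in Theorems 1 and 2.
- Part C proves their upper bounds.
- Part D proves Theorem 3.

## Appendix: Proofs of Theoretical Results

We use two Gaussian estimates. If $Z$ is a centered Gaussian with variance at most $s^2$, then for all $a\ge0$ and $t\in\mathbb R$,
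$$\mathbb Ee^{\pm aZ}\le e^{a^2s^2/2},\qquad\Pr(t+Z\le0)\le\min\{1,e^{a^2s^2/2-at}\}.\tag{3}$$
Birnbaum's inequality [13] implies $Q(t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$ for $t\ge0$. Since $(1+a)(1+b)\le2+a^2+b^2$, it follows that
$$Q(a)Q(b)\ge\frac{e^{-L}}{4\pi(1+L)},\qquad L=\frac{a^2+b^2}2,\quad a,b\ge0.\tag{4}$$

### A. Proofs of supporting lemmas

**Proof of Lemma 1.** Let $W$ be a standard Brownian motion. Let $\zeta$ be the minimum of $\sigma^2$ and the first time that $|W|=\delta$. Put $S=W_\zeta$ and $\varsigma^2=\sigma^2-\zeta$.

By the strong Markov property, $W_{\sigma^2}-W_\zeta$ has law $\mathcal N(0,\varsigma^2)$ conditionally on the path up to $\zeta$. Hence $S+\varsigma G$ has the law of $W_{\sigma^2}$. Moreover,
$$\Pr(|S|=\delta)\ge\Pr(|W_{\sigma^2}|\ge\delta)=2Q(\delta/\sigma),$$
and $S$ is symmetric. ∎

**Proof of Lemma 2.** For $m(z)>0$, let $H_z=\{v\in\mathbb R^{d+1}:v^Tz\ge m(z)\}$. Helly's theorem [10] states that a family of closed convex sets in $\mathbb R^{d+1}$, one of which is compact, has a common point if every $d+2$ or fewer members do. We apply it to $\operatorname{conv}V$ and the sets $H_z$.

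First take $z_1,\dots,z_{d+1}$, with repetitions allowed. Let $v_i\in V$ maximize $v^Tz_i$, and let $\bar v$ be the average of the $v_i$. Then
$$\bar v\in\operatorname{conv}V,\qquad\bar v^Tz_i\ge m(z_i)\quad\text{for all }i.\tag{5}$$
This handles the subfamilies that contain $\operatorname{conv}V$.

Next take $z_1,\dots,z_{d+2}$ with $m(z_i)>0$, and let $P$ be their convex hull. Suppose that $0\in P$, and let $t\ge0$ be maximal with $-tz_0\in P$. This point is not interior to $P$, so it is a convex combination of at most $d+1$ of the $z_i$. Applying (5) to those points gives $\bar v^T(-tz_0)>0$, which contradicts $\bar v^Tz_0>0$.

Thus $0\notin P$, and some vector has positive inner product with every $z_i$. A sufficiently large multiple of that vector lies in every $H_{z_i}$. Helly's theorem now supplies $\hat v$. ∎

**Proof of Lemma 3.** For $v\in\mathcal H_\lambda$, write $s_v=y\,v(x)$ and $\xi_v=y\,w_v^Tn'$. The variance of $\xi_v$ is at most $\tau^2$, and that of $\xi_v+\xi_{v'}$ is at most $4\tau^2$. By definition,
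$$\frac1{\psi_1(-s_v-\xi_v)}\le1+K^{-1}e^{-\lambda^2\tau^2/2-\lambda s_v-\lambda\xi_v}.$$
Consider
$$D_{v,v'}=\mathbb E_{n'}\frac{\psi_1(s_{v'}+\xi_{v'})}{\psi_1(-s_v-\xi_v)}.$$
Bounding the numerator by one and using (3) gives $D_{v,v'}\le1+K^{-1}e^{-\lambda s_v}$. Bounding it by its exponential branch gives
$$D_{v,v'}\le Ke^{\lambda^2\tau^2-\lambda s_{v'}}+e^{2\lambda^2\tau^2-\lambda s_{v'}-\lambda s_v}\le Ke^{2\lambda^2\tau^2-\lambda s_{v'}}\big(1+K^{-1}e^{-\lambda s_v}\big).$$
Taking the smaller of the two bounds yields
$$D_{v,v'}\le\psi_2(s_{v'})\big(1+K^{-1}e^{-\lambda s_v}\big)\le\frac{2\psi_2(s_{v'})}{\psi_0(-s_v)}.$$

By the Cauchy–Schwarz inequality,
$$U^2\le A_{-y}(x+n')\ \mathbb E_{v\sim\Pi}\frac{\psi_0(-s_v)^2}{\psi_1(-s_v-\xi_v)}.$$
Consequently, with $v,v'$ drawn independently from $\Pi$,
$$\mathbb E_{n'}\frac{A_y(x+n')}{A_{-y}(x+n')}\le\frac1{U^2}\,\mathbb E_{v,v'}\big[\psi_0(-s_v)^2D_{v,v'}\big]\le\frac{2T}U.$$
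An error requires $A_y\ge A_{-y}$. By Markov's inequality, its probability is at most $\min\{1,2T/U\}\le2r$. ∎

**Proof of Lemma 4.** Write $t^*=y\,v^*(x+n)$, and regard $T_q$ and $B_q$ as functions of $n$. Let $g=T_q/(2B_q)$ if $t^*\ge\bar\mu$, and $g=0$ otherwise.

For $0\le a\le1/2$ and $g\ge0$,
$$\log(1-a+g)\ge\log(1-a)+\log(1+g)\ge-2a+\tfrac12\min\{1,g\}.$$
Therefore, including the case $B_q=0$,
$$\log\frac{\Pi_{q+1}(v^*)}{\Pi_q(v^*)}\ge\tfrac12\min\{1,g\}-\psi_2(t^*).\tag{6}$$

By (2), (3), and the identity $\lambda^2(\sigma^2+2\tau^2)=\lambda\mu$,
$$\mathbb E_n\psi_2(t^*)\le Ke^{2\lambda^2\tau^2-\lambda\mu+1+\lambda^2\sigma^2/2}=e^{3-\lambda\mu}.$$

It remains to bound $g$ from below. Let $F=\{|w_{v^*}^Tn|\le1/\lambda\}$ and $p=1/(2+2\lambda\sigma)$. A standard Gaussian satisfies $\Pr(|G|\le a)\ge\frac12\min\{1,a\}$, so $\Pr(F)\ge p$. On $F$, (2) gives $t^*\ge\bar\mu$.

Since $\psi_2$ is nonnegative and nonincreasing, $T_q(n)+T_q(-n)\ge T$. Both $F$ and the law of $n$ are invariant under $n\mapsto-n$. Hence
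$$\Pr(F,\ T_q\ge T/2)\ge p/2.$$

By (3), $\Pr(y\,v(x+n)\ge\bar\mu)\le\psi_0(-y\,v(x))$ for every $v$. Thus $\mathbb E_nB_q\le U$, and
$$\Pr(B_q>4U/p)\le p/4.$$

With probability at least $p/4$, we therefore have $g\ge pT/(16U)$. It follows that
$$\tfrac12\,\mathbb E_n\min\{1,g\}\ge\frac{p^2r}{128}=\frac r{512(1+\lambda\sigma)^2}.$$
Taking expectations in (6) completes the proof. ∎

### B. Proofs of the lower bounds in Theorems 1 and 2

*Construction.* Fix an even $k$ with $2\le k\le d+1$, and a number $\mu_1\ge\mu$ to be chosen below. Put
$$\theta=1-\frac1k,\qquad\beta=\frac{\mu_1}{\tau^2+\theta^2\sigma^2},\qquad s=\beta\tau^2,\qquad\delta=\beta\theta\sigma^2.$$
Then $s+\theta\delta=\mu_1$. Since $\theta\ge1/2$, we have $\delta\le2\mu_1$ and $s+2\delta\le4\mu_1$.

Choose labels $y_1,\dots,y_k$, half of each sign. Let $a_1,\dots,a_k\in\mathbb R^{d-1}$ be the vertices of two centered regular simplices, one per label, in orthogonal subspaces of dimension $k/2-1$. With $\ell=\rho/2$, scale them so that
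$$a_i^Ta_j=\begin{cases}\ell^2(\mathbf 1\{i=j\}-2/k),&y_i=y_j,\\0,&y_i\ne y_j.\end{cases}$$
In particular, $\sum_jy_j=0$ and $\sum_jy_ja_j=0$. For $k=2$, both $a_j$ are zero.

Define instances $\mathcal D_1,\dots,\mathcal D_k$ as follows. Under $\mathcal D_i$, draw $J$ uniformly from $\{1,\dots,k\}$, and independently draw $(S,\varsigma)$ from Lemma 1. Set $y=y_J$, $x=(y_Jt,a_J)$, and $\Sigma'=\tau^2I$, where
$$(t,\Sigma)=\begin{cases}(s+\delta,\ \sigma^2e_1e_1^T),&J\ne i,\\(s+\delta+S,\ \varsigma^2e_1e_1^T),&J=i.\end{cases}$$

Given $J$, the first observed coordinate has law $\mathcal N(y_J(s+\delta),\sigma^2)$ under every instance. All $k$ instances thus have the same training distribution, so a learner's output has the same law under each. Under $\mathcal D_i$, the clean point $x_i=(y_is,a_i)$ with label $y_i$ has probability at least
$$Q(\delta/\sigma)/k=Q(\beta\theta\sigma)/k.\tag{7}$$

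*Separability.* Consider the affine function
$$f_i(u_1,a)=u_1+y_i\delta\Big(\frac{a_i^Ta}{\ell^2}+\frac1k\Big).$$
Under $\mathcal D_i$,
$$y\,f_i(x)=t+\delta\big(\mathbf 1\{J=i\}-1/k\big)\ge s+\theta\delta=\mu_1.$$
The gradient of $f_i$ has squared norm $1+\delta^2\|a_i\|^2/\ell^4$, and $\|x\|^2\le16\mu_1^2+\|a_J\|^2$.

*Theorem 1.* Take $k=2$ and $\mu_1=\mu$. The margin is at least $\mu$ and the radius at most $4\mu\le\rho$, so both instances are admissible.

For any classifier, the error probabilities at $x_1+n'$ and $x_2+n'$ sum to at least $2Q(\beta\tau)$. For $\tau>0$, this is the minimum total error in testing two Gaussians with covariance $\tau^2I$ whose means are $2s$ apart. For $\tau=0$, it holds because $x_1=x_2$.

Averaging over the two instances and using (7) and (4) gives
$$R_N\ge\tfrac12Q(\beta\sigma/2)\,Q(\beta\tau)\ge\frac{e^{-\Lambda(1/2)}}{8\pi(1+\Lambda(1/2))}.$$

For the term $1/(8N)$, take two noiseless instances. Each places mass $1/(2N)$ at the origin and divides the rest equally between $(2\mu e_1,+1)$ and $(-2\mu e_1,-1)$. They differ only in the label of the origin, and both have margin $\mu$. With probability at least $1/2$, the origin is absent from the sample. On that event, the risk averaged over the two instances is at least $1/(4N)$. ∎

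*Theorem 2(2).* Take $\mu_1^2=\mu^2/(1-16\mu^2/\rho^2)$. The margin is at least
$$\frac{\mu_1}{\sqrt{1+16\mu_1^2/\rho^2}}=\mu.$$
Since $\rho\ge8\mu$, we have $\mu_1^2\le\rho^2/48$, and hence $\|x\|^2\le\rho^2/3+\rho^2/4$. All $k$ instances are admissible.

We claim that every linear classifier errs on some $x_j+n'$ with probability at least $Q(\beta\tau)$. This is immediate for a constant classifier. Otherwise normalize $\|\hat w\|=1$ and observe that
$$\sum_jy_j(\hat w^Tx_j+\hat b)=ks\hat w_1\le ks.$$
If $\tau>0$, some summand is at most $s$, and the corresponding error probability is at least $Q(s/\tau)=Q(\beta\tau)$. If $\tau=0$, the sum is zero. Correct classification of all the $x_j$ would make every summand nonnegative and those with $y_j=-1$ positive, which is impossible. This proves the claim.

By (7), the risks under the $k$ instances sum to at least $Q(\beta\theta\sigma)Q(\beta\tau)/k$. The largest is therefore at least $Q(\beta\theta\sigma)Q(\beta\tau)/k^2$. Apply (4) with $L=\beta\mu_1/2=\Lambda_k$. ∎

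### C. Proofs of the upper bounds in Theorems 1 and 2

We return to the notation of Algorithm 1, with $\Lambda=\Lambda(\theta)=\beta\mu/2$. By (2), some $v^*\in\mathcal H_\beta$ satisfies $y\,v^*(x)\ge\mu_0$.

*Screening.* Let $L(v)=\mathbb E\,\varphi(y\,v(x+n))$, and let $\hat L(v)$ be its empirical counterpart. By (3),
$$L(v^*)\le e^{\beta^2(\tau^2+\theta^2\sigma^2)/2-\beta\mu_0}=e^{1-\Lambda}\le\alpha.$$
The multiplicative Chernoff bounds for $[0,1]$-valued variables give
$$\Pr(\hat L(v^*)>2\alpha)\le e^{-N\alpha/3},\qquad\Pr(\hat L(v)\le2\alpha)\le e^{-N\alpha/2}\ \text{ if }L(v)>4\alpha.$$
The union of these events has probability at most $Me^{-N\alpha/3}\le1/N$.

Condition on the clean variables and the covariances. Then $N^{-1}\sum_qy_qv^*(\tilde x_q)$ is Gaussian, with mean at least $\mu_0$ and variance at most $\sigma^2/N\le\theta^2\sigma^2$. By (3), it is nonpositive with probability at most $e^{1-\Lambda}$.

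Outside an event of probability at most $1/N+e^{1-\Lambda}$, we thus have $v^*\in V$ and $L(v)\le4\alpha$ for all $v\in V$. Fix such a training sample. Since $\varphi$ is nonnegative and nonincreasing, and $y\,w_v^Tn\le0$ with conditional probability at least $1/2$,
$$\mathbb E\,\varphi(y\,v(x))\le2L(v)\le8\alpha\qquad(v\in V).\tag{8}$$

We now show that both versions satisfy
$$\Pr_{n'}(h(x+n')\ne y)\le\sum_{v\in V}\varphi(y\,v(x)).\tag{9}$$

*Nonlinear version.* An error at $u=x+n'$ implies
$$\max_{v\in V}y\,v(u)+\min_{v\in V}y\,v(u)\le0.$$
Because $v^*\in V$, some $v\in V$ then satisfies $y(v^*(u)+v(u))/2\le0$. The slope of $(v^*+v)/2$ has norm at most one. By (3) with $a=\beta$, this event has probability at most $\varphi(y\,v(x))$. A union bound gives (9).

*Linear version.* Let $t=\min_{v\in V}y\,v(x)$. If $(1-\theta)\mu_0+\theta t\le0$, then $\varphi(t)=1$ and (9) holds. Otherwise, Lemma 2 and $v^*\in V$ give
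$$y\,\hat v(x)\ge m(y(x,1))\ge(1-\theta)\mu_0+\theta t.$$
The slope of $\hat v$ has norm at most one, so (3) bounds the error probability by $\varphi(t)$. This again gives (9).

By (8) and (9), the risk of either version is at most
$$8M\alpha+\frac1N+e^{1-\Lambda}\le25M\Big(e^{-\Lambda}+\frac{\log(MN)}N\Big).\qquad∎$$

### D. Proof of Theorem 3

Let $r_q$ be the value of $r$ for the weights $\Pi_q$ and the clean part of the $q$th sample. That sample is independent of $\Pi_q$, and its clean part has the same law as a fresh test draw. By Lemma 3, the risk of Algorithm 2 is at most $\frac2N\sum_q\mathbb Er_q$.

The logarithmic increments telescope:
$$\sum_{q=1}^N\log\frac{\Pi_{q+1}(v^*)}{\Pi_q(v^*)}=\log\frac{\Pi_{N+1}(v^*)}{\Pi_1(v^*)}\le\log|\mathcal H_\lambda|.$$
Taking expectations and applying Lemma 4 gives
$$\frac1N\sum_q\mathbb Er_q\le512(1+\lambda\sigma)^2\Big(e^{3-\lambda\mu}+\frac{(d+1)\log(1+4\lambda\rho)}N\Big).$$
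Finally, $\lambda\mu=\Lambda$ and $\lambda^2\sigma^2\le\Lambda$, so $(1+\lambda\sigma)^2\le2(1+\Lambda)$. The stated bound follows. ∎
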